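\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption A1}
\numberwithin{equation}{section}

\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bzeta}{{\boldsymbol{\zeta}}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\bDelta}{{\boldsymbol{\Delta}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mesh}{\mathscr{T}}
\newcommand{\setu}{\mathfrak{u}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
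\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ut}{\widetilde{u}}

\title{Two-grid-truncation methods for random elliptic eigenvalue problems:
Tenth order in the coarse meshwidth from one fine-grid solve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-grid methods replace an eigenvalue problem on a fine mesh by an eigenvalue
problem on a coarse mesh of width $H$ and one linear solve on the fine mesh. For the
smallest eigenpair of an elliptic problem with affine random coefficients, Gilbert and
Scheichl also truncate the coefficients to $S$ terms on the coarse mesh. With piecewise
linear elements, their coarse problem contributes $\cO(H^4+S^{-2\alpha})$ to the energy
error of the eigenfunction and $\cO(H^8+S^{-4\alpha})$ to the eigenvalue error, where
$\alpha$ is the truncation rate. We work in the same setting: a convex domain, a
Lipschitz diffusion coefficient, summable expansions, $H$ small and $S$ large. We prove
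that four additional linear solves on the coarse mesh reduce these contributions to
$\cO(H^5+S^{-5\alpha})$ and $\cO(H^{10}+S^{-10\alpha})$, and that $\cO(\log(1/H))$
coarse solves remove the terms in $S$. In the worst case over the coefficients, the
orders $H^5$ and $H^{10}$ are optimal among methods that take the shift from the
coarse matrices, the right-hand side and the corrections from the coarse space, and the
eigenvalue from the Rayleigh quotient. We also bound all mixed parametric derivatives
of the error, and deduce dimension-independent convergence rates for a multilevel
quasi-Monte Carlo estimator built from the new approximations.
\end{abstract}

\section{Introduction}

This paper asks how much accuracy a single linear solve on a fine mesh can deliver
for the stochastic eigenvalue problem (EVP)
\begin{equation}\label{eq:evp}
\begin{aligned}
-\nabla\cdot\big(a(\bx,\by)\nabla u(\bx,\by)\big)+b(\bx,\by)u(\bx,\by)
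 &=\lambda(\by)\,c(\bx)\,u(\bx,\by), &&\bx\in D,\\
u(\bx,\by)&=0, &&\bx\in\partial D.
\end{aligned}
\end{equation}
The domain $D\subset\bbR^d$, $d\le3$, is bounded and convex. The coefficients $a$ and
$b$ are affine functions of a parameter $\by$, which is distributed according to the
uniform product measure on $\Omega\coloneqq[-\frac12,\frac12]^{\bbN}$. We study the
smallest eigenvalue $\lambda(\by)$, its eigenfunction $u(\by)$ and the mean
$\bbE_\by[\lambda]$.

Problems of this type model uncertain material data in reactor physics and in
vibration analysis. Quasi-Monte Carlo (QMC) methods for $\bbE_\by[\lambda]$ were
analysed in \cite{GGKSS19}, and multilevel QMC (MLQMC) methods in \cite{GS1}. The
parametric regularity of the eigenpair, on which such methods rest, is also studied in
\cite{AS12,Bahn24,CL24,Nguyen22}. Every quadrature point calls for a finite element
(FE) eigensolve, so it is worthwhile to replace that eigensolve by something cheaper.

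Two-grid methods solve the EVP on a coarse mesh of width $H$ only, and then solve one
source problem on the fine mesh of width $h$. For piecewise linear elements, the method
of Xu and Zhou \cite{XuZhou01} has error $\cO(h+H^2)$ in the energy norm. Hu and Cheng
\cite{HuCheng11} and Yang and Bi \cite{YangBi11} shifted the source problem by the
coarse eigenvalue, which gives $\cO(h+H^4)$ for the eigenfunction and $\cO(h^2+H^8)$
for the eigenvalue. The superconvergent variants in \cite{GZZ14} improve the terms in
$h$ for smoother eigenfunctions, but not the terms in $H$. The augmented subspace
method \cite{LinXie15} gains a factor $H^2$ with each unshifted fine-grid solve
\cite{DWXZ21}, and so reaches $\cO(h+H^3)$ after one solve. To our knowledge, $H^4$ and
$H^8$ are the best orders proved so far for one fine-grid solve and a piecewise linear
coarse space. Multigrid schemes such as \cite{CHLX14,Xie14} make a different trade:
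they decouple $H$ from $h$ by solving on intermediate meshes as well.

Gilbert and Scheichl \cite{GS2} adapted the shifted method to \eqref{eq:evp}. They keep
$s$ terms of the coefficient expansions on the fine mesh and only $S$ terms on the
coarse mesh. If the expansions are $p$-summable, $\alpha\coloneqq1/p-1$ and
$V\coloneqq H^1_0(D)$, then their main result \cite[Theorem~3.1]{GS2} reads
\begin{equation}\label{eq:old}
\begin{aligned}
\|u(\by)-u^{h,s}(\by)\|_V&\lesssim h+s^{-\alpha}+H^4+S^{-2\alpha},\\
|\lambda(\by)-\lambda^{h,s}(\by)|&\lesssim h^2+s^{-\alpha}+H^8+S^{-4\alpha},
\end{aligned}
\end{equation}
for $H$ small and $S$ large. (We have absorbed their mixed terms by Young's
inequality.) These bounds are pointwise in $\by$. They say nothing about parametric
derivatives, and the MLQMC error analysis in \cite{GS1} is for exact FE eigenpairs.

We improve on \eqref{eq:old} in three ways, under the same assumptions and still with
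one fine-grid solve.
\begin{enumerate}
\item[1)] We add $2m$ linear coarse-grid corrections before the fine-grid solve and
$2m$ after it, all with the same matrix. For every fixed $m\ge1$ we obtain
\begin{equation}\label{eq:new}
\begin{aligned}
\|u(\by)-u^{h,s}(\by)\|_V&\lesssim h+s^{-\alpha}+H^5+S^{-5m\alpha},\\
|\lambda(\by)-\lambda^{h,s}(\by)|&\lesssim h^2+s^{-\alpha}+H^{10}+S^{-10m\alpha}.
\end{aligned}
\end{equation}
For $m\ge\log_2(1/H)$ the terms in $S$ are absent, so $S$ can be a constant. On nested
meshes the order in $H$ of the $L^2$ error is six (Theorem~\ref{thm:main}).
\item[2)] For $d=1,2,3$ we prove worst-case lower bounds of order $H^5$ and $H^{10}$.
They hold for all methods whose shift is computed from the coarse matrices, whose
right-hand side and corrections lie in the coarse space, and which return a Rayleigh
quotient (Theorem~\ref{thm:lower}). An example shows that the method of \cite{GS2}
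cannot do better than $H^4$ and $H^8$ in general (Proposition~\ref{prop:old}).
\item[3)] We prove corresponding bounds for every mixed parametric derivative of the
error relative to the $s$-term problem (Theorem~\ref{thm:deriv}). They yield
dimension-independent rates for a two-grid MLQMC estimator (Theorem~\ref{thm:ml}).
\end{enumerate}

Several ingredients are borrowed. Following a fine-grid linearisation by a coarse-grid
correction is an idea of Xu \cite{Xu94,Xu96} for nonlinear boundary value problems, and
the Rayleigh--Ritz step of \cite{LinXie15} plays a similar role for EVPs. Our
nonsingular form of inverse iteration is a version of its classical link with Newton's
method \cite{PW79}. Deriving QMC estimates from holomorphy and Cauchy's formula is
standard, see, e.g., \cite{DLS16}. What we add is the combination of these steps into
one method, its analysis uniformly for complex parameters, and the lower bounds.

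Section~\ref{sec:background} fixes the setting. Section~\ref{sec:2grid} contains the
algorithm together with the upper and lower bounds, and Section~\ref{sec:ml} applies
them to MLQMC. The upper bounds are proved in the appendix.

\section{Mathematical background}\label{sec:background}

We collect here the notation and the known results that we need. The following
assumption is that of \cite{GS2}. We have made explicit the usual ordering of the terms,
on which the truncation rate $s^{-\alpha}$ relies.

\begin{assumption}\hfill
\begin{enumerate}
\item The domain $D\subset\bbR^d$, $d\in\{1,2,3\}$, is bounded and convex.
\item With $a_j\in W^{1,\infty}(D)$ and $b_j,c\in L^\infty(D)$,
\[
a(\bx,\by)=a_0(\bx)+\sum_{j\ge1}y_ja_j(\bx),\qquad
b(\bx,\by)=b_0(\bx)+\sum_{j\ge1}y_jb_j(\bx).
\]
\item On $D\times\Omega$ we have $a\ge a_{\min}$, $c\ge a_{\min}$ and $b\ge0$, for some
$a_{\min}>0$.
\item For some $p,q\in(0,1)$, the sequence
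$\beta_j\coloneqq\max\{\|a_j\|_{L^\infty},\|b_j\|_{L^\infty}\}$, $j\ge1$, is
nonincreasing and lies in $\ell^p$, and $(\|\nabla a_j\|_{L^\infty})_{j\ge1}$ lies in
$\ell^q$.
\end{enumerate}
\end{assumption}

Let $a_{\max}$ bound the $L^\infty$ norms of $a(\by)$, $\nabla a(\by)$, $b(\by)$ and $c$
for all $\by\in\Omega$.

\subsection{Variational eigenvalue problems}

We give $V$ the norm $\|v\|_V\coloneqq\|\nabla v\|_{L^2}$ and $Z\coloneqq H^2(D)\cap V$
the norm $\|v\|_Z\coloneqq\|\Delta v\|_{L^2}$. Because $D$ is convex, every $v\in V$ with
$\Delta v\in L^2(D)$ belongs to $Z$ \cite[Theorem~3.2.1.2]{Grisvard}. Put
\[
\cA(\by;v,\phi)\coloneqq\int_D\big(a(\by)\nabla v\cdot\nabla\phi+b(\by)v\phi\big),
\qquad \cM(v,\phi)\coloneqq\int_Dc\,v\phi .
\]
An eigenpair of a form $\cA$ on a subspace $W\subseteq V$ is a pair $(\lambda,u)$ with
$0\ne u\in W$ and $\cA(u,\phi)=\lambda\cM(u,\phi)$ for all $\phi\in W$. The Rayleigh
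quotient of $\cA$ is $\cR(v)\coloneqq\cA(v,v)/\cM(v,v)$. If $(\lambda,u)$ is an eigenpair
on $V$ and $\cM(v,v)\neq0$, then expanding the numerator below gives the familiar identity
\begin{equation}\label{eq:rq}
\cR(v)-\lambda=\frac{\cA(v-u,v-u)-\lambda\cM(v-u,v-u)}{\cM(v,v)}.
\end{equation}

The smallest eigenvalue $\lambda(\by)$ of $\cA(\by)$ on $V$ is simple and has a positive
eigenfunction $u(\by)$. We normalise this and all other first eigenfunctions, including
the discrete ones, by $\cM(u,u)=1$ and $\int_Du>0$. By
\cite[(2.14), (2.16) and Proposition~2.4]{GGKSS19}, both $\lambda(\by)$ and
$\|u(\by)\|_V$ are bounded in terms of $D$, $a_{\min}$ and $a_{\max}$, and the second
eigenvalue satisfies
\begin{equation}\label{eq:gap}
\lambda_2(\by)-\lambda(\by)\ge\rho>0\quad\text{for all }\by\in\Omega.
\end{equation}
The inequality $\|u\|_{L^2}^3\le\|u\|_{L^1}\|u\|_{L^4}^2$ and the embedding
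$V\subset L^4(D)$ show that $\int_Du(\by)$ is bounded away from zero, uniformly in $\by$.

\subsection{Dimension truncation and finite elements}

Setting $y_j=0$ for $j>s$ turns $\cA(\by)$ into a form $\cA_s(\by)$, with Rayleigh
quotient $\cR_s$ and first eigenpair $(\lambda_s(\by),u_s(\by))$. Since
$\beta=(\beta_j)_{j\ge1}$ is nonincreasing, Stechkin's lemma gives
\begin{equation}\label{eq:tail}
\sum_{j>s}\beta_j\le\|\beta\|_{\ell^p}\,s^{-\alpha},\qquad\alpha=1/p-1.
\end{equation}

Let $V_h\subset V$ be the continuous piecewise linear space on a shape regular
triangulation $\mesh_h$ of meshwidth $h$. The upper bounds use only the approximation
property (cf.\ \cite[(2.18)]{GS1})
\begin{equation}\label{eq:approx}
\inf_{v_h\in V_h}\|v-v_h\|_V\le C_{\rm app}\,h\,\|v\|_Z\quad\text{for all }v\in Z.
\end{equation}
The first eigenpair of $\cA_s(\by)$ on $V_h$ is written $(\lambda_{h,s}(\by),u_{h,s}(\by))$.

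Unless stated otherwise, constants, including those hidden in $\lesssim$, depend only on
$D$, $a_{\min}$, $a_{\max}$, $\rho$, $\|\beta\|_{\ell^p}$ and $C_{\rm app}$.

\subsection{Quasi-Monte Carlo integration}

Let $Q_{s,N}(\bDelta)$ be a rank-1 lattice rule on $[-\frac12,\frac12]^s$ with a uniform
random shift $\bDelta$, where the number of points $N$ is a power of $2$. It is an
unbiased estimator of the integral. Suppose that its generating vector is obtained by
the component-by-component (CBC) construction for weights $\gamma_\setu>0$,
$\setu\subseteq\{1,\dots,s\}$. Then for every $\xi\in(\frac12,1]$ and every smooth $f$,
\begin{equation}\label{eq:cbc}
\operatorname{Var}_\bDelta\big[Q_{s,N}(\bDelta)f\big]\le
\Big(\frac2N\sum_{\setu\ne\emptyset}\gamma_\setu^\xi\,\varrho_\xi^{|\setu|}\Big)^{1/\xi}
\sum_{\setu}\frac1{\gamma_\setu}
\Big\|\frac{\partial^{|\setu|}f}{\partial\by_\setu}\Big\|_{L^\infty}^2,
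\end{equation}
where $\varrho_\xi\coloneqq2(2\pi^2)^{-\xi}\sum_{k\ge1}k^{-2\xi}$. This is
\cite[Theorem~5.10]{DKS13}, with the weighted Sobolev norm bounded by suprema.

\section{Corrected two-grid-truncation methods for stochastic EVPs}\label{sec:2grid}

\subsection{The algorithm}

We refer to \cite[Algorithm~1]{GS2} as the \emph{uncorrected} method. It takes
$\sigma=\lambda_{H,S}(\by)$ and $w=u_{H,S}(\by)$, finds $z\in V_h$ with
\begin{equation}\label{eq:inv}
\cA_s(\by;z,\phi)-\sigma\cM(z,\phi)=\cM(w,\phi)\quad\text{for all }\phi\in V_h,
\end{equation}
and returns the normalised $z$ and its Rayleigh quotient. We shall see that, apart from
the FE error, the error of this step is small in $H^2(D)$ as well as in $V$. The coarse
space can therefore remove all but a fraction $\cO(H)$ of it.

When $S<s$, the shift $\lambda_{H,S}(\by)$ may lie on either side of $\lambda_{h,s}(\by)$,
and \eqref{eq:inv} is singular where the two meet. To obtain approximations that are
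smooth in $\by$, we add a term of rank one. For a form $\cA$, a scalar $\sigma$ and
$w\in V$, let
\[
\cB[\cA,\sigma,w](v,\phi)\coloneqq\cA(v,\phi)-\sigma\cM(v,\phi)+\cM(v,w)\cM(w,\phi).
\]
Omitting $\by$ from the notation, put $\cB_c\coloneqq\cB[\cA_S,\lambda_{H,S},u_{H,S}]$. The
\emph{coarse correction} of $v\in V$ is $\cC(v)\coloneqq v-t$, where $t\in V_H$ satisfies,
for all $\phi\in V_H$,
\begin{equation}\label{eq:corr}
\cB_c(t,\phi)=\cA_s(v,\phi)-\cR_s(v)\cM(v,\phi)
+\big(\cM(v,u_{H,S})-1\big)\cM(u_{H,S},\phi).
\end{equation}
We write $\cC^k$ for $k$ successive corrections. The new method is
Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Corrected two-grid-truncation method}\label{alg}
Given $0<h\le H$, $S\le s$, $m\in\bbN$ and $\by\in\Omega$:
\begin{algorithmic}[1]
\State Compute the coarse eigenpair $(\lambda_{H,S},u_{H,S})$.
\State $w\gets\cC^{2m}(u_{H,S})$ and $\sigma\gets\cR_s(w)$
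\Comment{coarse corrections}
\State Find $z_h\in V_h$ such that
\Comment{the only fine-grid solve}
\begin{equation}\label{eq:fine}
\cB[\cA_s,\sigma,w](z_h,\phi)=\cM(w,\phi)\quad\text{for all }\phi\in V_h.
\end{equation}
\State $v\gets\cC^{2m}\big(z_h/\cM(z_h,u_{H,S})\big)$
\Comment{coarse corrections}
\State $u^{h,s}\gets v/\sqrt{\cM(v,v)}$ and $\lambda^{h,s}\gets\cR_s(v)$
\end{algorithmic}
\end{algorithm}

A solution $z$ of \eqref{eq:inv} satisfies
$\cB[\cA_s,\sigma,w](z,\phi)=(1+\cM(z,w))\cM(w,\phi)$, so it is a multiple of $z_h$.
Since Step~4 rescales, Step~3 can be carried out by solving the sparse system
\eqref{eq:inv} whenever that system is nonsingular. The output lies in $V_h+V_H$, which
equals $V_h$ for nested meshes.

\subsection{Error analysis}\label{sec:error}

To treat the error and its derivatives together, we allow complex coefficients. Function
spaces are complexified, and all forms are extended \emph{bilinearly}, without
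conjugation. In particular, \eqref{eq:rq} remains valid. Square roots are principal
values.

Fix $\by\in\Omega$ and write $\cA_*=\cA(\by)$ and
$(\lambda_*,u_*)=(\lambda(\by),u(\by))$. A form
$\cA(v,\phi)=\int_D(a\nabla v\cdot\nabla\phi+bv\phi)$ with complex coefficients is called
\emph{$\delta$-close} if
\[
\|a-a(\by)\|_{L^\infty}\le\delta,\qquad\|b-b(\by)\|_{L^\infty}\le\delta,\qquad
\|\nabla a\|_{L^\infty}\le a_{\max}+1.
\]
We need three lemmas. The first concerns the linear problems in the algorithm.

\begin{lemma}\label{lem:B}
There is $\delta_0>0$ such that the following holds. Let $\cA$ be $\delta_0$-close, let
$|\sigma-\lambda_*|\le\delta_0$ and $\|w-u_*\|_V\le\delta_0$, and put
$\cB=\cB[\cA,\sigma,w]$.
\begin{enumerate}
\item[(i)] $|\cB(v,\phi)|\lesssim\|v\|_V\|\phi\|_V$ and
$\operatorname{Re}\cB(v,\overline v)\gtrsim\|v\|_V^2$ for all $v,\phi\in V$.
\item[(ii)] If $f\in L^2(D)$ and $v\in V$ satisfy $\cB(v,\cdot)=\cM(f,\cdot)$ on $V$, then
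$v\in Z$ and $\|v\|_Z\lesssim\|f\|_{L^2}$.
\item[(iii)] The Galerkin projection $\Pi_h\colon V\to V_h$ of $\cB$ satisfies
\[
\|v-\Pi_hv\|_V\lesssim\inf_{v_h\in V_h}\|v-v_h\|_V,\qquad
\|v-\Pi_hv\|_{L^2}\lesssim h\|v-\Pi_hv\|_V.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Boundedness is clear. Let $\cB_*\coloneqq\cB[\cA_*,\lambda_*,u_*]$ and write
$v=tu_*+v^\perp$ with $\cM(v^\perp,u_*)=0$. By \eqref{eq:gap},
\[
\cB_*(v,\overline v)\ge|t|^2+\frac{\rho}{\lambda_*+\rho}\,
\cA_*\big(v^\perp,\overline{v^\perp}\big)\gtrsim\|v\|_V^2 .
\]
The form $\cB-\cB_*$ has norm $\lesssim\delta_0$, so (i) holds for small $\delta_0$. We
also take $\delta_0\le a_{\min}/2$, so that $|a|\ge a_{\min}/2$.

In (ii), part (i) gives $\|v\|_V\lesssim\|f\|_{L^2}$. Hence $-\nabla\cdot(a\nabla v)=F$,
where $F=cf+(\sigma c-b)v-\cM(v,w)cw$ has $\|F\|_{L^2}\lesssim\|f\|_{L^2}$. Testing with
$\phi/a$ shows that $-\Delta v=(F+\nabla a\cdot\nabla v)/a$, and (ii) follows.

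The first bound in (iii) is C\'ea's lemma. For the second, let $e=v-\Pi_hv$ and let
$\varphi\in V$ solve $\cB(\varphi,\cdot)=\cM(\overline e,\cdot)$. By symmetry,
$\cM(\overline e,e)=\cB(\varphi-\varphi_h,e)$ for every $\varphi_h\in V_h$. Now apply (ii)
and \eqref{eq:approx}.
\end{proof}

The second lemma continues the continuous and the discrete eigenpairs to one complex
neighbourhood. Holomorphy of the first eigenpair is known \cite{AS12,Bahn24,Nguyen22}; we
give a short proof of the uniform version that we use.

\begin{lemma}\label{lem:eig}
There is $\delta_1>0$ such that the following holds for $0<\delta\le\delta_1$. Let $\cA$ be
$\delta$-close, and let $W=V$, or $W=V_H$ with $H\le\delta$. Then $\cA$ has an eigenpair
$(\lambda,u)$ on $W$ with
\[
\cM(u,u)=1,\qquad|\lambda-\lambda_*|+\|u-u_*\|_V\lesssim\delta .
\]
This eigenpair depends holomorphically on the coefficients of $\cA$. For real
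coefficients it is the normalised first eigenpair.
\end{lemma}

\begin{proof}
For $v$ near $u_*$, define the functional
\[
F(v)\coloneqq\cA(v,\cdot)-\cR(v)\cM(v,\cdot)+\big(\cM(v,u_*)-1\big)\cM(u_*,\cdot).
\]
Then $\|F(u_*)\|_{V^*}\lesssim\delta$. The derivative of $F$ is
\[
F'(v)t=\cB[\cA,\cR(v),u_*](t,\cdot)
-2\,\frac{\cA(v,t)-\cR(v)\cM(v,t)}{\cM(v,v)}\,\cM(v,\cdot).
\]
On a small ball $\|v-u_*\|_V\le r$ it differs from $\cB_*$ by $\cO(\delta+r)$ in norm.

Define $\Phi(v)\in W$ by $\cB_*(\Phi(v),\cdot)=\cB_*(v,\cdot)-F(v)$ on $W$. Since
$\cB_*(u_*,\cdot)=\cM(u_*,\cdot)$, Lemma~\ref{lem:B} gives $\|u_*\|_Z\lesssim1$, and then
$\|\Phi(u_*)-u_*\|_V\le C\delta$. The Lipschitz constant of $\Phi$ on the ball is
$\cO(\delta+r)$. With $r=2C\delta$ and $\delta_1$ small, it is at most $\frac12$, so $\Phi$
maps the ball to itself and has a fixed point $v\in W$. The functional $F(v)$ vanishes
on $W$. Testing it with $v$ gives $(\cM(v,u_*)-1)\cM(u_*,v)=0$, whence $\cM(v,u_*)=1$.
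Therefore $\lambda=\cR(v)$ and $u=v/\sqrt{\cM(v,v)}$ form an eigenpair with the stated
bound. It is holomorphic in the coefficients, because $v$ is the uniform limit of the
holomorphic iterates $\Phi^k(u_*)$.

For real coefficients the eigenpair is real. Lemma~\ref{lem:B}(i), applied to
$\cB[\cA,\lambda,u]$, shows that $\cA-\lambda\cM$ is positive definite on the
$\cM$-orthogonal complement of $u$. So $\lambda$ is the smallest eigenvalue and is
simple. Finally, $\int_Du>0$ for small $\delta_1$, since $\int_Du_*\gtrsim1$.
\end{proof}

The third lemma splits the error of the fine-grid solve into a smooth part $f$ and an FE
error $e_h$.

\begin{lemma}\label{lem:fine}
Let $\cB=\cB[\cA,\sigma,w]$ be as in Lemma~\ref{lem:B}, and let $z_h\in V_h$ solve
$\cB(z_h,\cdot)=\cM(w,\cdot)$ on $V_h$. Let $(\lambda,u)$ be an eigenpair of $\cA$ on $V$,
not necessarily normalised, with $|\lambda-\lambda_*|\le\delta_0$ and
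$\|u-u_*\|_V\le\delta_0$. Put $\tau\coloneqq\cM(u,w)+\lambda-\sigma$. Then
\[
\tau z_h=u+f+e_h,
\]
where $\cB(e_h,\cdot)=0$ on $V_h$, the function $f\in V$ solves
\begin{equation}\label{eq:f}
\cB(f,\phi)=(\sigma-\lambda)\,\cM(u-w,\phi)\quad\text{for all }\phi\in V,
\end{equation}
and
\[
\|f\|_Z\lesssim|\sigma-\lambda|\,\|u-w\|_{L^2},\qquad
\|e_h\|_V\lesssim h,\qquad\|e_h\|_{L^2}\lesssim h^2.
\]
\end{lemma}

\begin{proof}
The eigenvalue equation gives
$\cB(u,\phi)=\tau\cM(w,\phi)+(\lambda-\sigma)\cM(u-w,\phi)$ for $\phi\in V$. Adding
\eqref{eq:f}, we find $\cB(u+f,\cdot)=\tau\cM(w,\cdot)$ on $V$. Hence
$\tau z_h=\Pi_h(u+f)$. Lemma~\ref{lem:B}(ii) gives the bound on $f$ and
$\|u+f\|_Z\lesssim1$. The bounds on $e_h$ follow from Lemma~\ref{lem:B}(iii) and
\eqref{eq:approx}.
\end{proof}

We can now state the two main results, whose proofs are given in the appendix.

\begin{theorem}\label{thm:main}
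Let Assumption~A1 hold. There are $H_0\in(0,1)$, $S_0\in\bbN$ and $C_0<\infty$ such that
Algorithm~\ref{alg} is well defined for all $0<h\le H\le H_0$, $s\ge S\ge S_0$, $m\in\bbN$
and $\by\in\Omega$. Moreover, with the notation
\begin{equation}\label{eq:eta}
\eta_\kappa\coloneqq H+\big(\min\{\tfrac12,\,C_0(H+S^{-\kappa})\}\big)^m,
\end{equation}
its output satisfies
\begin{align}
\|u(\by)-u^{h,s}(\by)\|_V&\lesssim h+s^{-\alpha}+\eta_\alpha^{5},\label{eq:mainV}\\
|\lambda(\by)-\lambda^{h,s}(\by)|&\lesssim h^2+s^{-\alpha}+\eta_\alpha^{10}.\label{eq:mainlam}
\end{align}
If $V_H\subseteq V_h$, then also
\begin{equation}\label{eq:mainL2}
\|u(\by)-u^{h,s}(\by)\|_{L^2}\lesssim h^2+s^{-\alpha}+\eta_\alpha^{6}.
\end{equation}
None of the constants depends on $h$, $H$, $s$, $S$, $m$ or $\by$.
\end{theorem}

\begin{theorem}\label{thm:deriv}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $C_\beta$ with the
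following property. For $\kappa\in[0,\alpha]$ and $\bnu\in\bbN_0^s$, put
\[
\beta_{\kappa,j}\coloneqq\max\{j^\kappa\beta_j,\|\nabla a_j\|_{L^\infty}\},\qquad
\Gamma_{\kappa,\bnu}\coloneqq|\bnu|!\prod_{j=1}^s(C_\beta\beta_{\kappa,j})^{\nu_j}.
\]
Then, at every $\by\in\Omega$, we have
$|\partial_\by^\bnu\lambda^{h,s}|+\|\partial_\by^\bnu u^{h,s}\|_V\lesssim\Gamma_{\kappa,\bnu}$
and
\begin{align*}
\|\partial_\by^\bnu(u_s-u^{h,s})\|_V&\lesssim(h+\eta_\kappa^5)\,\Gamma_{\kappa,\bnu},\\
|\partial_\by^\bnu(\lambda_s-\lambda^{h,s})|&\lesssim(h^2+\eta_\kappa^{10})\,\Gamma_{\kappa,\bnu},\\
\|\partial_\by^\bnu(u_s-u^{h,s})\|_{L^2}&\lesssim(h^2+\eta_\kappa^6)\,\Gamma_{\kappa,\bnu}
\qquad\text{if }V_H\subseteq V_h.
\end{align*}
None of the constants depends on $h$, $H$, $s$, $S$, $m$, $\kappa$, $\bnu$ or $\by$.
\end{theorem}

For fixed $m$ we have $\eta_\alpha\le C_m(H+S^{-m\alpha})$, which gives \eqref{eq:new} with
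constants that depend on $m$. Already for $m=1$, the accuracy of the fine problem is
retained with $H\eqsim h^{1/5}$, and with $S\eqsim s^{1/5}$ for the eigenfunction in $V$
or $S\eqsim s^{1/10}$ for the eigenvalue. The corresponding choices in \cite{GS2} are
$h^{1/4}$, $s^{1/2}$ and $s^{1/4}$. If instead $m\ge\log_2(1/H)$, then $\eta_\kappa\le2H$
for every $\kappa$, and $S=S_0$ suffices for all $h$ and $s$. The gain in $S$ arises
because the residual in \eqref{eq:corr} is formed with $\cA_s$, although the matrix to
be inverted is built from $\cA_S$.

\subsection{Lower bounds}

From here on all coefficients are real. We first show that the gain in $H$ cannot be
obtained by a sharper analysis of the uncorrected method.

\begin{proposition}\label{prop:old}
Let $D=(0,1)$, $a=c=1$ and $b=0$. Let the elements of $\mesh_H$ have length $H$ in
$(0,\frac12)$ and $H/2$ in $(\frac12,1)$. If $H$ is sufficiently small and $h\le H^3$, then
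the normalised output $v$ of the uncorrected method satisfies
$\|u\pm v\|_{L^2}\gtrsim H^4$ for both signs, and $\cR(v)-\lambda\gtrsim H^8$.
\end{proposition}

\begin{proof}
Let $(\lambda_k,u_k)=(k^2\pi^2,\sqrt2\sin k\pi x)$, and let $(\lambda_H,u_H)$ be the coarse
eigenpair. By Lemma~\ref{lem:eig}, it lies within $\cO(H)$ of $(\lambda_1,u_1)$. In one
dimension the nodal interpolant $I_H$ is the Ritz projection, so
$\lambda_k\cM(u_H,u_k)=\lambda_H\cM(u_H,I_Hu_k)$. Taylor expansion on each element $T$
gives, for $k=1,2$,
\[
(\lambda_H-\lambda_k)\cM(u_H,u_k)=\lambda_H\cM(u_H,u_k-I_Hu_k)
=\frac{\lambda_1\lambda_k}{12}\sum_{T}|T|^2\int_Tu_1u_k+\cO(H^3).
\]
The sum equals $\frac58H^2$ for $k=1$ and $H^2/\pi$ for $k=2$. Hence
$\lambda_H-\lambda_1\eqsim H^2$ and $|\cM(u_H,u_2)|\eqsim H^2$.

By Lemma~\ref{lem:fine} with $\sigma=\lambda_H$ and $w=u_H$, the output $v$ is a multiple
of $u_1+f+e_h$, where $\|f\|_{L^2}\lesssim H^3$ and $\|e_h\|_{L^2}\lesssim H^6$. Testing
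\eqref{eq:f} with $u_2$ gives
\[
(\lambda_2-\lambda_H)\cM(f,u_2)=-\big(\lambda_H-\lambda_1+\cM(f,u_H)\big)\cM(u_H,u_2).
\]
Thus $|\cM(f,u_2)|\eqsim H^4$, and so $|\cM(v,u_2)|\gtrsim H^4$. Both claims follow, the
second from $\cR(v)-\lambda_1\ge(\lambda_2-\lambda_1)\cM(v,u_2)^2$.
\end{proof}

Next we show that no further work in the coarse space can improve on the orders five and
ten. For a shift $\sigma\in\bbR$, consider the linear space
\begin{multline*}
\cK(\sigma,\by)\coloneqq V_H+\big\{z\in V_h:\text{ there is }w\in V_H\text{ with}\\
\cA(\by;z,\cdot)-\sigma\cM(z,\cdot)=\cM(w,\cdot)\text{ on }V_h\big\}.
\end{multline*}
It contains everything that can be formed from coarse functions and from fine-grid
solves with shift $\sigma$ and coarse right-hand sides. In the theorem below, $D=(0,1)^d$
and $\mesh_H$ is the Kuhn triangulation with grid spacing $H$. This means that each cube
of the grid is divided into $d!$ simplices according to the ordering of the local
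coordinates. The triangulation $\mesh_{H/8}$ refines $\mesh_H$.

\begin{theorem}\label{thm:lower}
Let $d\in\{1,2,3\}$. There are $c_0,H_1>0$ such that, for every $H=1/n\le H_1$ with
$n\in\bbN$, there is a function $b_1$ with $\|b_1\|_{L^\infty}=1$ for which the problem
with $a=c=1$ and $b=1+y_1b_1$ has the following properties.
\begin{enumerate}
\item[(i)] The stiffness and mass matrices on $V_H$ do not depend on $\by$.
\item[(ii)] For every $\sigma\in\bbR$ there is $\by\in\Omega$ such that, for every
refinement $\mesh_h$ of $\mesh_{H/8}$ and every nonzero $v\in\cK(\sigma,\by)$,
\[
\|u(\by)-v\|_V\ge c_0H^5,\qquad
\frac{\cA(\by;v,v)}{\cM(v,v)}-\lambda(\by)\ge c_0H^{10}.
\]
\end{enumerate}
\end{theorem}

These problems depend on $H$, but they satisfy Assumption~A1 and \eqref{eq:gap} with
$a_{\min}=1$, $a_{\max}=\frac32$, $\|\beta\|_{\ell^p}=1$ and $\rho=3\pi^2-1$. The constants
in Theorem~\ref{thm:main} are therefore the same for all of them, and there is no
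truncation error. By (i), a shift computed from the coarse matrices alone is the same
for all $\by$, so (ii) applies to it. This covers Algorithm~\ref{alg} for every $m$, and
also a Rayleigh--Ritz step on $V_H+\operatorname{span}\{z_h\}$.

\begin{proof}
\emph{Construction.} Let $T=\{1>x_1>\dots>x_d>0\}$, let $\boldsymbol e_1$ be the first
unit vector, and let $\Lambda$ be the hat function of $\mesh_{1/8}$ at the node
$(2^{-1},\dots,2^{-d})$. Put
\[
\chi\coloneqq\Lambda(\cdot-\boldsymbol e_1/8)-2\Lambda+\Lambda(\cdot+\boldsymbol e_1/8).
\]
The three nodes involved lie in the open simplex $T$. Hence $\chi$ vanishes outside
$T\cap\{x_1<\frac34\}$. Being a second difference, $\chi$ is $L^2$-orthogonal to all
affine functions. Choose $\Psi\in C_c^\infty(T\cap\{x_1>\frac34\})$ with $\int\Psi=0$ and
$\|\Delta\Psi\|_{L^\infty}=1$. Extend $\Lambda$, $\chi$ and $\Psi$ periodically from the
unit cube, write $\chi_H\coloneqq\chi(\cdot/H)$, and define $\Lambda_H$ and $\Psi_H$ in the
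same way. We take $b_1\coloneqq-H^2\Delta\Psi_H$.

A product of two affine functions has a constant Laplacian. Integration by parts on each
coarse element therefore gives $\int_Db_1v\phi=0$ for $v,\phi\in V_H$, which proves (i).

For (ii), let $\by^t=(t,0,0,\dots)$ with $0\le t\le\frac12$, and write
$(\lambda^t,u^t)=(\lambda(\by^t),u(\by^t))$. Thus $\lambda^0=d\pi^2+1$,
$u^0=2^{d/2}\prod_i\sin\pi x_i$ and $|\lambda^t-\lambda^0|\le\frac12$.

\emph{The eigenfunction is not orthogonal to $\chi_H$.} For $t=0$ we compute
\[
\int_Du^0\chi_H=\big(2\cos(\pi H/8)-2\big)\int_Du^0\Lambda_H .
\]
The last integral has a positive limit as $H\to0$, so $|\int_Du^0\chi_H|\gtrsim H^2$. Let
$u^\perp$ be the component of $u^t$ that is $L^2$-orthogonal to $u^0$. Expansion in the
eigenfunctions of the Laplacian gives $\varphi\in Z$ with
$(-\Delta+1-\lambda^t)\varphi=u^\perp$ and $\|\varphi\|_Z\lesssim\|u^\perp\|_{L^2}$. Since
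$\|u^t\|_Z\lesssim1$,
\[
\|u^\perp\|_{L^2}^2=-t\int_Db_1u^t\varphi
=tH^2\int_D\Psi_H\,\Delta(u^t\varphi)\lesssim tH^2\|u^\perp\|_{L^2}.
\]
Hence $\|u^\perp\|_{L^2}\lesssim tH^2$. We can therefore fix $t_0\in(0,\frac12]$,
independent of $H$, such that for small $H$
\begin{equation}\label{eq:uchi}
|\cM(u^t,\chi_H)|\gtrsim H^2\quad\text{for }0\le t\le t_0.
\end{equation}

\emph{The eigenvalue varies by at least a multiple of $H^2$.} Let
$\omega=1-t_0H^2\Psi_H$ and $v=u^0\omega$. Using the equation for $u^0$, we obtain
\[
\cA(\by^{t_0};v,v)-\lambda^0\cM(v,v)
=\int_D(u^0)^2\big(|\nabla\omega|^2+t_0b_1\omega^2\big).
\]
Let $G\coloneqq\int_T|\nabla\Psi|^2>0$. The means over a period of $|\nabla\omega|^2$ and
$b_1\Psi_H$ are $t_0^2H^2G$ and $G$, respectively. Also
$\int_D(u^0)^2b_1=-H^2\int_D\Psi_H\,\Delta\big((u^0)^2\big)=\cO(H^3)$, because $\Psi$ has
mean zero. The right-hand side above thus equals $t_0^2H^2G-2t_0^2H^2G+\cO(H^3)$, while
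$\cM(v,v)=1+\cO(H^2)$. By the minimum principle, $\lambda^0-\lambda^{t_0}\gtrsim H^2$ for
small $H$. Given $\sigma$, we can now choose $t\in\{0,t_0\}$ with
$|\sigma-\lambda^t|\gtrsim H^2$, and we take $\by=\by^t$.

\emph{A functional that vanishes on $\cK(\sigma,\by)$.} Let
\[
J(v)\coloneqq\cA(\by;v,\chi_H)-\sigma\cM(v,\chi_H).
\]
The function $\chi_H$ vanishes on the boundary of each coarse element and is orthogonal
to the affine functions on that element. Moreover, $b_1\chi_H=0$. Hence both $J$ and
$\cM(\cdot,\chi_H)$ vanish on $V_H$. As $\chi_H\in V_h$, it follows that $J$ vanishes on
$\cK(\sigma,\by)$. For $v$ in this space we use \eqref{eq:uchi}, together with
$\|\chi_H\|_V\lesssim H^{-1}$ and $\|\chi_H\|_{L^2}\lesssim1$, to get
\[
|\sigma-\lambda^t|\,H^2\lesssim|J(u^t)|=|J(u^t-v)|
\lesssim\big(H^{-1}+|\sigma-\lambda^t|\big)\|u^t-v\|_V.
\]
The function $x\mapsto x/(H^{-1}+x)$ is increasing for $x\ge0$, so $\|u^t-v\|_V\gtrsim H^5$.

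Finally, let $v\in\cK(\sigma,\by)$ have $\cM(v,v)=1$, and write $v=\tau u^t+v^\perp$ with
$\cM(v^\perp,u^t)=0$. By Lemma~\ref{lem:B}(i),
$\cA(\by;v,v)-\lambda^t\gtrsim\|v^\perp\|_V^2$. If $|\tau|\ge\frac12$, then
$\|v^\perp\|_V=|\tau|\,\|u^t-v/\tau\|_V\gtrsim H^5$. Otherwise $\|v^\perp\|_V\gtrsim1$.
\end{proof}

\section{A two-grid MLQMC algorithm for random eigenvalue problems}\label{sec:ml}

Theorem~\ref{thm:deriv} allows us to apply QMC theory directly to the output of
Algorithm~\ref{alg}. We first define the estimator and then bound its cost and error.

\subsection{The estimator}

Fix $s\ge S_0$ and a nested hierarchy of FE spaces with meshwidths $h_\ell=2^{-\ell}h_0$,
where $h_0\le H_0$. Let $H_\ell$ be the largest meshwidth in the hierarchy with
$H_\ell^5\le h_\ell$. Let $(\lambda^\ell,u^\ell)$ be the output of Algorithm~\ref{alg} for
\[
h=h_\ell,\qquad H=H_\ell,\qquad S=S_0,\qquad m=\lceil\log_2(1/H_\ell)\rceil,
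\]
and put $\lambda^{-1}\coloneqq0$ and $u^{-1}\coloneqq0$. With independent random shifts
$\bDelta_0,\dots,\bDelta_L$, the estimator is
\begin{equation}\label{eq:est}
Q^{\rm TG}_L\lambda\coloneqq\sum_{\ell=0}^LQ_{s,N_\ell}(\bDelta_\ell)
\big(\lambda^\ell-\lambda^{\ell-1}\big).
\end{equation}
Each $\lambda^\ell$ is the same function in the two differences that contain it, so the
expectations telescope exactly. All levels with $h_\ell\ge h_0^5$ use the coarsest mesh
as their coarse mesh.

\subsection{Cost \& error analysis}

The iterates in Step~2 of Algorithm~\ref{alg} lie in $V_H$, and those in Step~4 lie in
$V_H+\operatorname{span}\{z_h\}$. Suppose that $\cA_s$ has been assembled on $V_H$, and that
$\cA_s(z_h,\cdot)$ and $\cM(z_h,\cdot)$ have been evaluated at $z_h$ and on the coarse
basis. Then the corrections need no further work on the fine mesh, whatever the value of
$m$. In the cost model of \cite[Section~4.2]{GS2}, assembly on a mesh of width $h$ costs
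$\cO(sh^{-d})$, and a linear solve or an eigensolve costs $\cO(h^{-\gamma})$. For fixed
$h_0$, the coarse work on level $\ell$ is of lower order as $\ell\to\infty$. So
\eqref{eq:est} costs $\cO\big(\sum_\ell N_\ell(sh_\ell^{-d}+h_\ell^{-\gamma})\big)$, and each
evaluation of $\lambda^\ell$ involves one fine-grid solve.

The following error bound has the form obtained in \cite{GS1} for exact FE eigenpairs.

\begin{theorem}\label{thm:ml}
Let Assumption~A1 hold, and let $r\in(\frac23,1)$ satisfy $r\ge\max\{p,q\}$. There are
weights such that, for CBC-constructed rules with each $N_\ell$ a power of $2$,
\[
\bbE_\bDelta\Big[\big|\bbE_\by[\lambda_s]-Q_L^{\rm TG}\lambda\big|^2\Big]
\le C\Big(h_L^4+N_0^{-(2/r-1)}+\sum_{\ell=1}^Lh_\ell^4\,N_\ell^{-(2/r-1)}\Big),
\]
where $C$ is independent of $s$, $L$ and the $N_\ell$. For a bounded linear functional
$\cG$ on $L^2(D)$, the same bound holds with $\cG(u_s)$ and $\cG(u^\ell)$ in place of
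$\lambda_s$ and $\lambda^\ell$, provided that $H_\ell$ is defined by the condition
$H_\ell^3\le h_\ell$.
\end{theorem}

\begin{proof}
On level $\ell$ we have $\eta_0\le2H_\ell$, and hence $\eta_0^{10}\lesssim h_\ell^2$. By
Theorem~\ref{thm:deriv} with $\kappa=0$ and $\bnu=\boldsymbol0$, the bias is $\cO(h_L^2)$.
Put
\[
\widehat\beta_j\coloneqq C_\beta\beta_{0,j}+2^{-j},\qquad
\Gamma_\setu\coloneqq|\setu|!\prod_{j\in\setu}\widehat\beta_j ,
\]
and note that $(\widehat\beta_j)_{j\ge1}\in\ell^r$. By the same theorem and the triangle
inequality, the mixed first derivative of $\lambda^\ell-\lambda^{\ell-1}$ with respect to
$\by_\setu$ is $\cO(h_\ell^2\Gamma_\setu)$ for $\ell\ge1$, and $\cO(\Gamma_\setu)$ for
$\ell=0$.

As in \cite{KSS12}, we choose weights of product and order dependent form, namely
$\gamma_\setu=\Gamma_\setu^{2-r}$, and we take $\xi=r/(2-r)\in(\frac12,1)$. Then
$\gamma_\setu^\xi=\Gamma_\setu^2/\gamma_\setu=\Gamma_\setu^r$. For every $\varrho>0$,
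\[
\sum_\setu\varrho^{|\setu|}\Gamma_\setu^r\le\sum_{k\ge0}(k!)^{r-1}
\Big(\varrho\sum_{j\ge1}\widehat\beta_j^{\,r}\Big)^k<\infty,
\]
and this bound does not depend on $s$. By \eqref{eq:cbc}, the variance on level $\ell$ is
$\cO(h_\ell^4N_\ell^{-1/\xi})$ for $\ell\ge1$, and $\cO(N_0^{-1/\xi})$ for $\ell=0$. The
levels are independent and $1/\xi=2/r-1$, which proves the first claim. For $\cG$ we use
the $L^2$ bound of Theorem~\ref{thm:deriv}, with $\eta_0^6\lesssim h_\ell^2$.
\end{proof}

To pass from $\bbE_\by[\lambda_s]$ to $\bbE_\by[\lambda]$, one adds the truncation bias. It
does not involve the solver, and it is $\cO(s^{-(2/p-1)})$ for large $s$ by
\cite[Theorem~4.1]{GGKSS19}.

\section{Conclusion}

Under Assumption~A1, and for $H$ small and $S$ large, coarse corrections raise the orders
of the two-grid-truncation method from $H^4$ and $H^8$ to $H^5$ and $H^{10}$ without a
second fine-grid solve. With logarithmically many corrections, the coarse truncation
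dimension can be held fixed. The new orders are optimal in the worst case for the class
of methods in Theorem~\ref{thm:lower}, which excludes intermediate meshes and shifts
computed from finer information. The bounds extend to all parametric derivatives and
give convergence rates for the resulting MLQMC estimator. Our results are asymptotic,
and we have not measured the practical gain in numerical experiments.

\small
\normalsize

\appendix
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:deriv}}

Fix $\by\in\Omega$ and recall the notation of Section~\ref{sec:error}. Both theorems
follow from an error bound for Algorithm~\ref{alg} with complex coefficients.

\begin{proposition}\label{prop:key}
There are $\delta_2\in(0,\min\{\delta_1,\frac13\}]$ and $C_2<\infty$ such that the following
holds. Let $\cA$ and $\cA^c$ be $\delta_2$-close forms with coefficients $(a,b)$ and
$(a^c,b^c)$. Let $0<h\le H\le\delta_2$ and $m\in\bbN$, and put
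\[
\mu\coloneqq H+\max\{\|a-a^c\|_{L^\infty},\|b-b^c\|_{L^\infty}\},\qquad
\theta\coloneqq C_2\mu,\qquad\eta\coloneqq H+\theta^m.
\]
Let $(\lambda,u)$ and $(\lambda_c,u_c)$ be the eigenpairs from Lemma~\ref{lem:eig} of $\cA$
on $V$ and of $\cA^c$ on $V_H$. Then $\theta\le\frac12$, and Algorithm~\ref{alg} is well
defined with $\cA$, $\cA^c$ and $(\lambda_c,u_c)$ in place of $\cA_s$, $\cA_S$ and
$(\lambda_{H,S},u_{H,S})$. Its output $(\widehat\lambda,\widehat u)$ depends holomorphically
on the coefficients and satisfies
\[
\|u-\widehat u\|_V\lesssim h+\eta^5,\qquad|\lambda-\widehat\lambda|\lesssim h^2+\eta^{10}.
\]
If $V_H\subseteq V_h$, then also $\|u-\widehat u\|_{L^2}\lesssim h^2+\eta^6$.
\end{proposition}

\begin{proof}
We have $\mu\le3\delta_2$. We shall decrease $\delta_2$ finitely many times, and no constant
below depends on $\delta_2$ or on $m$.

By Lemma~\ref{lem:eig}, both eigenpairs lie within $\cO(\delta_2)$ of $(\lambda_*,u_*)$.
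The rescaled eigenfunction $\ut\coloneqq u/\cM(u,u_c)$ therefore lies within
$\cO(\delta_2)$ of $u_*$, and $\cM(\ut,u_c)=1$. Lemma~\ref{lem:B} applies to the forms
\[
\cB\coloneqq\cB[\cA,\lambda,u_c]\qquad\text{and}\qquad\cB_c=\cB[\cA^c,\lambda_c,u_c].
\]
Let $\Pi$ be the Galerkin projection of $\cB$ onto $V_H$. From
$\cB(\ut,\cdot)=\cM(u_c,\cdot)$ we get $\|\ut\|_Z\lesssim1$, and hence
\begin{equation}\label{eq:proj}
\|\ut-\Pi\ut\|_V\lesssim H,\qquad\|\ut-\Pi\ut\|_{L^2}\lesssim H^2.
\end{equation}
Let $\cR$ be the Rayleigh quotient of $\cA$. By \eqref{eq:rq} there is a constant $r_0>0$
such that
\begin{equation}\label{eq:rq2}
|\cM(v,v)-1|\le\tfrac12\quad\text{and}\quad|\cR(v)-\lambda|\lesssim\|v-\ut\|_V^2
\qquad\text{if }\|v-\ut\|_V\le r_0.
\end{equation}

\emph{The coarse eigenpair.} Let $e\coloneqq u_c-\ut$. Then $\cM(e,u_c)=0$, so for
$\phi\in V_H$
\[
\cB(\Pi e,\phi)=\cA(u_c,\phi)-\lambda\cM(u_c,\phi)
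=(\cA-\cA^c)(u_c,\phi)+(\lambda_c-\lambda)\cM(u_c,\phi).
\]
Since $|\lambda_c-\cR(u_c)|\lesssim\mu$, \eqref{eq:rq2} gives
$|\lambda_c-\lambda|\lesssim\mu+\|e\|_V^2$. By coercivity,
$\|\Pi e\|_V\lesssim\mu+\|e\|_V^2$. As $e-\Pi e=\Pi\ut-\ut$, it follows from
\eqref{eq:proj} that $\|e\|_V\lesssim\mu+\|e\|_V^2$. We know that $\|e\|_V\lesssim\delta_2$,
so the quadratic term can be absorbed. Thus
\begin{equation}\label{eq:coarse}
\|u_c-\ut\|_V+|\lambda_c-\lambda|\lesssim\mu,\qquad
|(\cB_c-\cB)(v,\phi)|\lesssim\mu\|v\|_V\|\phi\|_V.
\end{equation}

\emph{Repeated coarse corrections.} Let $v_0\in V$ and $v_{k+1}=\cC(v_k)$. All corrections
lie in $V_H$, so
\[
v_k-\ut=g+\psi_k,\qquad g\coloneqq(I-\Pi)(v_0-\ut),\qquad\psi_k\coloneqq\Pi(v_k-\ut),
\]
where $g$ does not depend on $k$. Because $(\lambda,\ut)$ is an eigenpair and
$\cM(\ut,u_c)=1$, the right-hand side of \eqref{eq:corr} at $v_k$ equals
\[
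\cB(v_k-\ut,\phi)-(\cR(v_k)-\lambda)\cM(v_k,\phi).
\]
For $\phi\in V_H$ the first term is $\cB(\psi_k,\phi)$. The correction is
$\psi_k-\psi_{k+1}$, and therefore
\[
\cB_c(\psi_{k+1},\phi)=(\cB_c-\cB)(\psi_k,\phi)+(\cR(v_k)-\lambda)\cM(v_k,\phi)
\quad\text{for all }\phi\in V_H.
\]
By coercivity, \eqref{eq:rq2} and \eqref{eq:coarse}, there is a constant $C_1$ such that,
whenever $\|v_k-\ut\|_V\le r_0$, the iterate $v_{k+1}$ is defined and
\begin{equation}\label{eq:rec}
\|\psi_{k+1}\|_V\le C_1\big(\mu\|\psi_k\|_V+\|\psi_k\|_V^2+\|g\|_V^2\big).
\end{equation}

Suppose now that $K\ge1$ satisfies
\begin{equation}\label{eq:K}
\|g\|_V\le K\mu,\qquad\|\psi_0\|_V\le K\mu,\qquad2K\mu\le r_0,\qquad2C_1K\mu\le\tfrac12.
\end{equation}
If $\|\psi_k\|_V\le K\mu$, then \eqref{eq:rec} applies and gives
\[
\|\psi_{k+1}\|_V\le2C_1K\mu\,\|\psi_k\|_V+C_1\|g\|_V^2\le\tfrac34K\mu .
\]
By induction, all iterates are defined, and
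\begin{equation}\label{eq:sweep}
\|v_k-\ut\|_V\le2K\mu,\qquad
\|\psi_k\|_V\le(2C_1K\mu)^k\|\psi_0\|_V+2C_1\|g\|_V^2.
\end{equation}
We apply this twice, with constants $K_1$ and $K_2$, and we set
$C_2\coloneqq2C_1\max\{K_1,K_2\}$. Neither $K_1$ nor $K_2$ will depend on $C_2$. For small
$\delta_2$ the last two conditions in \eqref{eq:K} then hold in both cases, and we have
$\theta\le\frac12$ and $\eta\le1$.

\emph{The corrections before the fine-grid solve.} Take $v_0=u_c$. By \eqref{eq:coarse},
\eqref{eq:K} holds with a constant $K_1$. Here $g=\Pi\ut-\ut$, so \eqref{eq:proj} and
\eqref{eq:sweep} give $\|\psi_{2m}\|_V\lesssim\theta^{2m}+H^2\le\eta^2$. For $w=v_{2m}$ and
$\sigma=\cR(w)$ we obtain
\[
\|w-\ut\|_V\lesssim\min\{\mu,\eta\},\qquad\|w-\ut\|_{L^2}\lesssim\eta^2,\qquad
|\sigma-\lambda|\lesssim\min\{\mu,\eta\}^2.
\]
Consequently,
\begin{equation}\label{eq:E}
E\coloneqq|\sigma-\lambda|\,\|w-\ut\|_{L^2}\lesssim\min\{\mu,\eta^4\}.
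\end{equation}
The bounds in terms of $\mu$ use only the first inequality in \eqref{eq:sweep}, and so do
not involve $C_2$.

\emph{The fine-grid solve.} The form $\cB_{\rm f}\coloneqq\cB[\cA,\sigma,w]$ satisfies the
hypotheses of Lemma~\ref{lem:B}, so $z_h$ exists. Lemma~\ref{lem:fine}, applied with the
eigenpair $(\lambda,\ut)$, gives $\tau z_h=\ut+f+e_h$ with $\|f\|_Z\lesssim E$. Put
$\omega\coloneqq\cM(f+e_h,u_c)$. Then $|\omega|\lesssim E+h^2$, so $|\omega|\le\frac12$ for
small $\delta_2$, and $\tau\cM(z_h,u_c)=1+\omega\ne0$. The starting value
$v_0=z_h/\cM(z_h,u_c)$ in Step~4 is thus defined, and
\begin{equation}\label{eq:split}
v_0-\ut=\frac{f_0+e_h}{1+\omega},\qquad f_0\coloneqq f-\omega\ut,\qquad
\|f_0\|_Z\lesssim E+h^2.
\end{equation}
In particular, $\|v_0-\ut\|_V\lesssim E+h\lesssim\mu$. So \eqref{eq:K} holds for this $v_0$
with a constant $K_2$.

\emph{The corrections after the fine-grid solve.} From now on, $g$ and $\psi_k$ refer to
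this second sequence of corrections, and $v=v_{2m}$. The function $f_0$ is small in $Z$,
so Lemma~\ref{lem:B}(iii) and \eqref{eq:approx} gain a factor $H$:
\[
\|g\|_V\lesssim H\|f_0\|_Z+\|e_h\|_V\lesssim HE+h.
\]
Hence \eqref{eq:sweep} gives
\begin{equation}\label{eq:psi}
\|\psi_{2m}\|_V\lesssim\eta^2\|\psi_0\|_V+H^2E^2+h^2.
\end{equation}
Since $\|\psi_0\|_V\lesssim E+h$ and $H\le\eta\le1$, we conclude from \eqref{eq:E} that
\[
\|v-\ut\|_V\le\|g\|_V+\|\psi_{2m}\|_V\lesssim h+\eta E\lesssim h+\eta^5.
\]
By \eqref{eq:rq2}, $|\widehat\lambda-\lambda|=|\cR(v)-\lambda|\lesssim h^2+\eta^{10}$.

Now let $V_H\subseteq V_h$. Then $\cB_{\rm f}(e_h,\cdot)$ vanishes on $V_H$, so
$\cB(\Pi e_h,\phi)=(\cB-\cB_{\rm f})(e_h,\phi)$ for $\phi\in V_H$. The form $\cA$ cancels in
$\cB-\cB_{\rm f}$, which is therefore bounded on $L^2(D)\times L^2(D)$. It follows that
$\|\Pi e_h\|_V\lesssim\|e_h\|_{L^2}\lesssim h^2$. Together with \eqref{eq:split} and
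Lemma~\ref{lem:B}(iii), this gives
\[
\|\psi_0\|_V\lesssim E+h^2,\qquad\|g\|_{L^2}\lesssim H^2E+h^2.
\]
Inserting the first bound into \eqref{eq:psi}, we obtain
$\|v-\ut\|_{L^2}\lesssim h^2+\eta^2E\lesssim h^2+\eta^6$.

\emph{Normalisation and holomorphy.} As $\cM(u,u_c)$ is close to $1$, we have
$u=\ut/\sqrt{\cM(\ut,\ut)}$. Moreover, $|\cM(v,v)-\cM(\ut,\ut)|\lesssim\|v-\ut\|_{L^2}$. In
view of \eqref{eq:rq2}, $\|\widehat u-u\|_X\lesssim\|v-\ut\|_X$ for $X=V$ and for
$X=L^2(D)$. This proves the three error bounds.

The coarse eigenpair is holomorphic in the coefficients by Lemma~\ref{lem:eig}. The rest
of the algorithm evaluates bilinear forms, solves coercive linear problems, divides by
nonzero numbers and takes the square root of a number within distance $\frac12$ of $1$.
Each of these operations preserves holomorphy.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:deriv}]
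Let $H_0\coloneqq\delta_2$, and use \eqref{eq:tail} to choose $S_0$ with
$\sum_{j>S_0}\beta_j\le\delta_2$. For $\kappa\in[0,\alpha]$, let
\[
U\coloneqq\Big\{\bzeta\in\bbC^s:\ \sum_{j=1}^s|\zeta_j|\,\beta_{\kappa,j}<\delta_2/2\Big\}.
\]
For $\bzeta\in U$, the forms $\cA=\cA_s(\by+\bzeta)$ and $\cA^c=\cA_S(\by+\bzeta)$ are
$\delta_2$-close. Indeed, the truncation and the shift by $\bzeta$ each change $a$ and $b$
by at most $\delta_2/2$ in $L^\infty(D)$, and the gradients of the diffusion coefficients
are bounded by $a_{\max}+\delta_2/2$. Furthermore, $\beta_j\le S^{-\kappa}\beta_{\kappa,j}$
for $j>S$, so \eqref{eq:tail} gives
\[
\mu\le H+\sum_{j=S+1}^s\big(\tfrac12+|\zeta_j|\big)\beta_j\lesssim H+S^{-\kappa}.
\]
Since also $\theta\le\frac12$, we have $\eta\le\eta_\kappa$ for a suitable $C_0$ in
\eqref{eq:eta}.

By Lemma~\ref{lem:eig} and Proposition~\ref{prop:key}, the pairs $(\lambda,u)$ and
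$(\widehat\lambda,\widehat u)$ are uniformly bounded holomorphic functions of $\bzeta\in U$,
and they obey the error bounds of the proposition with $\eta_\kappa$ in place of $\eta$.
For real $\bzeta$ with $\by+\bzeta\in\Omega$, the last statement of Lemma~\ref{lem:eig}
shows that they equal $(\lambda_s,u_s)$ and $(\lambda^{h,s},u^{h,s})$, evaluated at
$\by+\bzeta$. In particular, Algorithm~\ref{alg} is well defined.

Let $F$ be one of these functions or one of the differences $\lambda-\widehat\lambda$ and
$u-\widehat u$, and suppose that $\|F\|\le B$ on $U$ in the norm under consideration. Let
$\bnu\ne\boldsymbol0$. If $\beta_{\kappa,j}=0$, then $F$ does not depend on $\zeta_j$, so we
may assume that $\beta_{\kappa,j}>0$ whenever $\nu_j>0$. In these variables, the closed
polydisc with radii $r_j=\delta_2\nu_j/(4|\bnu|\beta_{\kappa,j})$ lies in $U$. Cauchy's
inequality, together with $\nu_j!\le\nu_j^{\nu_j}$ and $n^n\le\mathrm e^nn!$, gives
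\[
\|\partial^\bnu F(\boldsymbol0)\|\le B\prod_{\nu_j>0}\frac{\nu_j!}{r_j^{\nu_j}}
\le B\,|\bnu|!\prod_{j=1}^s\Big(\frac{4\mathrm e\,\beta_{\kappa,j}}{\delta_2}\Big)^{\nu_j}.
\]
This proves Theorem~\ref{thm:deriv} with $C_\beta=4\mathrm e/\delta_2$, the case
$\bnu=\boldsymbol0$ being immediate.

Finally, the form $\cA_s(\by)$ is $\delta$-close with
$\delta=\frac12\sum_{j>s}\beta_j\le\delta_1$. If $\delta=0$ there is no truncation error.
Otherwise, Lemma~\ref{lem:eig} with $W=V$ and \eqref{eq:tail} give
\[
|\lambda(\by)-\lambda_s(\by)|+\|u(\by)-u_s(\by)\|_V\lesssim s^{-\alpha}.
\]
Combining this with Theorem~\ref{thm:deriv} for $\kappa=\alpha$ and $\bnu=\boldsymbol0$
yields \eqref{eq:mainV}--\eqref{eq:mainL2}.
\end{proof}

\end{document}
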